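# THE STATISTICAL PRICE OF ENERGY-ADAPTIVE LEARNING RATES IN STOCHASTIC CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Euler's heavy ball (SEHB) lowers the learning rate of each coordinate in response to the training data. We study what this costs in generalization when the loss being differentiated is convex and 1-Lipschitz. The relevant quantity is $V$, the logarithmic decay of the adaptive rates summed over all coordinates. Let $n$ be the sample size and $\tau$ the total effective learning rate. For every rule that only decreases the rates, the expected generalization gap is at most the stability bound of SGD plus $\tau\sqrt{V/n}$. This holds for any fixed momentum, up to factors polylogarithmic in $n$, the dimension and the number of steps.

For $V\le1$, a bounded population minimizer and small steps, a suitable $\tau$ gives excess risk $\tilde O(n^{-1/2}+V^{1/5}n^{-2/5})$. With many passes, we prove a matching lower bound in dimension $O(n)$ for SEHB itself and for diagonal AdaGrad. In this regime, a constant amount of adaptivity changes the worst-case exponent from $1/2$ to exactly $2/5$.

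## 1 INTRODUCTION

The generalization of multi-pass stochastic gradient descent (SGD) is usually explained by stability. On convex 1-Lipschitz losses, with learning rates $\alpha_t$ fixed in advance, the expected gap between test and training loss is $O(\sqrt{\sum_t\alpha_t^2}+\sum_t\alpha_t/n)$ in every dimension (Hardt et al., 2016; Bassily et al., 2020). With small steps this gives the optimal excess risk $n^{-1/2}$. Stability bounds are also known for the stochastic heavy ball (SHB) method (Lei et al., 2026).

Adaptive methods such as AdaGrad (Duchi et al., 2011) choose a rate for each coordinate from the data, and they can generalize much worse than SGD (Wilson et al., 2017). Energy methods are a proposed remedy. SEHB (Anonymous, n.d.), whose update is also studied as AEGDM (Liu & Tian, 2022), scales each coordinate by a decreasing energy variable. In the reported experiments it generalizes at least as well as SHB. The accompanying theory concerns regret and optimization, and the SEHB paper lists the explanation of its generalization as an open problem.

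The standard tools do not settle this problem. Uniform convergence costs a factor $\sqrt d$ in dimension $d$ (Feldman, 2016). The stability argument for SGD needs two runs on neighboring samples to use the same rates. Stability has been studied for adaptive methods by Nguyen et al. (2022) and for preconditioned SGD by Vary et al. (2026). However, we know of no earlier bound for general convex Lipschitz losses and data-dependent element-wise rates that is polynomial in the training time and polylogarithmic in $d$.

In this paper, we prove such a bound for all non-increasing element-wise rates. The dimension is replaced by $V$, the logarithm of the factor by which the determinant of the preconditioner shrinks. For SEHB, the energy update bounds $V$ independently of $d$. For $V\le1$ and many small steps, we then find the worst-case excess risk of SEHB and AdaGrad up to logarithms.

The upper bounds describe the adaptive run as a stable run that receives a short message about the data. For a general $\beta$-stable algorithm, a message of $H$ bits costs about $\beta H$ by the tail bounds of Feldman & Vondrák (2019) and Bousquet et al. (2020). The linear dependence in those tails cannot be improved (Dewasurendra, 2026). Our main technical step shows that convexity reduces this cost to about $\beta\sqrt H$. The lower bound attains this cost by making the energies store a short error-correcting summary of the sample.

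## 2 NOTATION AND PRELIMINARIES

**Notation.** Products, quotients, powers and inequalities of vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm. For a positive vector $q$, let $\|y\|_q=\|y/\sqrt q\|$. We write $\nabla g$ for a fixed choice of subgradient, and all such choices are made by measurable rules. The symbols $C$ and $\lesssim$ refer to absolute constants unless stated otherwise. We assume $n\ge3$ and put $\Lambda=\log(ndT)$, where $T$ is the number of steps. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

**Stochastic convex optimization framework.** The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. Throughout, $g(\cdot\,;z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $g(0;z)$ is integrable. No smoothness is assumed. Define

$$F(\theta)=\mathbb E_z\,g(\theta;z),\qquad \hat F(\theta)=\frac1n\sum_{i=1}^n g(\theta;z_i),\qquad \operatorname{gap}(\theta)=F(\theta)-\hat F(\theta).$$

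The excess risk of $\theta$ is $F(\theta)-\min F$.

**Implicit Euler's method.** For a convex function $\Phi$, the implicit Euler step of size $a$ with rates $q$ maps $\phi$ to the unique point $\phi'$ satisfying $\phi'=\phi-aqs$ for some $s\in\partial\Phi(\phi')$. It is a proximal map, so it is nonexpansive in $\|\cdot\|_q$.

## 3 ALGORITHM AND GENERALIZATION ANALYSIS

### 3.1 Algorithm

Algorithm 1 describes the methods we analyze. The schedules $\alpha_t>0$ and $0\le\gamma_t\le\gamma<1$ are deterministic. The vector $p_{t+1}$ may be any function of the whole sample and of $i_1,\dots,i_t$.

**Algorithm 1** Heavy ball with decreasing element-wise rates

```
Input: sample S, schedules {α_t}, {γ_t}
1: Set θ_1 = 0, v_1 = 0, p_1 = (1, ..., 1)
2: for t = 1 to T do
3:     draw i_t uniformly from {1, ..., n};  G_t ← ∇g(θ_t; z_{i_t})
4:     choose p_{t+1} with 0 < p_{t+1} ≤ p_t        (adapt the rates)
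5:     v_{t+1} ← γ_t v_t + G_t                      (momentum)
6:     θ_{t+1} ← θ_t − α_t p_{t+1} v_{t+1}
7: end for
```

Let $V$ be a number such that, almost surely,

$$\sum_{j=1}^d\log\frac1{p_{T+1,j}}\le V. \tag{1}$$

There are three main examples.

- **SHB** has $p_t=1$ and $V=0$.
- **SEHB** uses $g=\sqrt{f+c}$ for a loss $f$, and energies $r_{t+1}=r_t/(1+2\eta_tG_t^2)$. We take a common deterministic initial energy $r_1$. Then $\alpha_t=2\eta_tr_1$ and $p_t=r_t/r_1$, and (1) holds with $V=2L^2\sum_t\eta_t$. Our assumptions and conclusions concern $g$. It is convex whenever $f$ is the square of a nonnegative convex function, as for least squares and the squared hinge loss.
- **Diagonal AdaGrad**, with optional momentum and initial accumulator $b$, has $p_{t+1}=(1+\sum_{s\le t}G_s^2/b)^{-1/2}$. Here (1) holds with $V=L^2T/(2b)$.

Without adaptation, the total weight that momentum gives to $G_t$ is $a_t$, where $a_{T+1}=0$ and $a_t=\alpha_t+\gamma_{t+1}a_{t+1}$. Put

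$$\tau=\sum_{t=1}^Ta_t,\qquad \nu=\frac1{1-\gamma}\Big(\sum_{t=1}^Ta_t^2\Big)^{1/2}.$$

For constant schedules, $\nu\le\tau/((1-\gamma)^2\sqrt T)$.

### 3.2 Generalization Analysis

The first result holds for every $V$. All proofs are in the appendix.

**Theorem 1.** Suppose that $g(\cdot\,;z)$ is convex and $L$-Lipschitz and that (1) holds. Let $\bar G_t=\frac1n\sum_i\nabla g(\theta_t;z_i)$, and let $\ell\ge L\nu$ satisfy $\mathbb E\big(\sum_ta_t\|\sqrt{p_t}\,\bar G_t\|\big)^2\le\ell^2$. Then

$$|\mathbb E\operatorname{gap}(\theta_{T+1})|\le C\Lambda^2L\left[L\nu+\frac{L\tau}n+\Big(\frac{V\ell L^2\tau^2}{n^2}\Big)^{1/3}+\frac{\ell\min\{V,\sqrt V\}}{\sqrt n}\right]. \tag{2}$$

If $\nu\le\tau$, we can take $\ell=L\tau$ and use $(V/n^2)^{1/3}\le1/n+\sqrt{V/n}$. If $\nu>\tau$, the trivial bound $2L^2\tau$ suffices. This gives the following corollary.

**Corollary 1.** For convex $L$-Lipschitz losses, every rule satisfying (1) has

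$$|\mathbb E\operatorname{gap}(\theta_{T+1})|\le C\Lambda^2L^2\left(\nu+\frac\tau n+\tau\sqrt{\frac Vn}\right). \tag{3}$$

The cube root in (2) determines the excess risk.

**Theorem 2.** Suppose in addition that $V\le1$, that $F$ has a minimizer of norm at most $D$, and that $\tau\le D\sqrt n/L$. Then

$$\mathbb EF(\theta_{T+1})-\min F\le C\Lambda^3\left[\frac{D^2}\tau+L^2\nu+L\Big(\frac{VDL^2\tau^2}{n^2}\Big)^{1/3}\right]. \tag{4}$$

**Theorem 3.** For every $\gamma\in[0,1)$ there are constants $c_\gamma,C_\gamma>0$ with the following property. Let $0<V\le1$, $1\le\tau\le n$ and $T\ge C_\gamma n^{C_\gamma}$. Run SEHB with $\eta_t=V/(2T)$, or AdaGrad with $b=T/(2V)$, using constant momentum $\gamma$ and the constant $\alpha_t$ that gives total rate $\tau$. Then there is a convex 1-Lipschitz problem in dimension at most $C_\gamma n$, with a population minimizer of norm at most 1, on which

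$$\mathbb EF(\theta_{T+1})-\min F\ge c_\gamma\left[\frac1\tau+\frac\tau n+\Big(\frac{V\tau^2}{n^2\log n}\Big)^{1/3}\right]. \tag{5}$$

For SEHB, this problem has $g=\sqrt{f+c}$ with $f\ge0$ convex and $c>0$. It also satisfies the standard initialization $r_1=g(\theta_1;z)$.

Taking $\tau=\min\{\sqrt n,(n^2/V)^{1/5}\}$ in (4), and minimizing (5) over $\tau$, gives the exact rate.

**Corollary 2.** Fix $\gamma$, and let $L=D=1$ and $0<V\le1$. Let $T$ and $d$ be polynomial in $n$, with $T\ge C_\gamma n^{C_\gamma}$, $T\ge n^2$ and $d\ge C_\gamma n$. For both methods in Theorem 3, the worst-case expected excess risk, minimized over $\tau\in[1,n]$, is

$$\tilde\Theta\big(n^{-1/2}+V^{1/5}n^{-2/5}\big). \tag{6}$$

**Remark.** The first two terms of (3) form the usual bound for SGD. For fixed $L$ and fixed schedules, SEHB therefore depends on the dimension only polylogarithmically. On the other hand, (6) shows that its worst-case rate matches that of SHB only when $V=\tilde O(n^{-1/2})$.

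The exponent arises as follows. Let $L=1$ and $\beta=\tau/n$. A message of about $H=V\ell/\varepsilon$ bits lets a $\beta$-stable method follow the adaptive run to accuracy $\varepsilon$ (Lemma 2). The stability cost of the message is about $\beta\sqrt H$ (Lemma 4 and Equation (11)). Balancing this against $\varepsilon$ gives $(V\ell\beta^2)^{1/3}$. The generic cost $\beta H$ would lead only to the rate $n^{-1/3}$ at $V=1$.

## 4 THE HARD INSTANCE

We now construct the problem behind the last two terms of (5). Its final component follows Feldman (2016). Storing the sample in the iterate and decoding it through a maximum follows Amir et al. (2021) and Schliserman et al. (2024). The new ingredient is that the learning rates carry a short summary of the sample, which widens the decoder's margin.

### 4.1 Parameters and Codes

For a small constant $c_1=c_1(\gamma)$, put

$$c_0=\frac{1-\gamma}6,\quad \tau_0=c_0\tau,\quad \mu=\frac1{8\tau},\quad k=\max\Big\{1,\Big\lfloor\Big(\frac{Vn}{\tau\log n}\Big)^{2/3}\Big\rfloor\Big\},\quad \lambda=\frac{c_1\sqrt k}n .$$

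Let $z$ be uniform on $\{1,\dots,2n\}$. For a subset $A$ of this set, let $\chi_A\in\{\pm1\}^{2n}$ equal $+1$ exactly on $A$.

Color the subsets greedily so that distinct sets of the same color differ in at least $k$ elements. This needs at most $(2n+1)^{k-1}$ colors. By the Gilbert–Varshamov bound, the colors can be labeled by vectors in $\{\pm1\}^m$, with $m=O(k\log n)$, any two of which differ in at least $m/4$ positions. Let $\omega_A$ be the label of the color of $A$. The same bound gives unit vectors $u_A\in\mathbb R^{O(n)}$ with $\langle u_A,u_{A'}\rangle\le1/2$ for $A\ne A'$.

For small $c_1$, the parameters satisfy

$$k\le n,\qquad m=O(n),\qquad \lambda\le\mu,\qquad\text{and}\qquad \lambda\le Cc_1V\mu/m\ \text{ if }k\ge2. \tag{7}$$

### 4.2 The Loss

The parameter $\theta$ consists of $y\in\mathbb R^{2n}$, $w\in\mathbb R^{O(n)}$, and pairs $(x_{i,\epsilon},x'_{i,\epsilon})$ for $i\le m$ and $\epsilon=\pm1$. Write $\bar x=x+x'$. Let $g^0=g^1+\dots+g^5$, where

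$$
\begin{aligned}
g^1&=\max\Big\{-2\tau,\ -y_z+\frac1{2n}\sum_jy_j\Big\},\\
g^2&=\max_A\Big\{\frac{\langle\chi_A,y\rangle}{8n}+\frac1{\sqrt m}\sum_{i,\epsilon}\frac{3-\epsilon\,\omega_{A,i}}2\,|x_{i,\epsilon}-x'_{i,\epsilon}|\Big\},\\
g^3&=\mu\max\Big\{0,\ 1-\frac1{\sqrt m}\sum_{i,\epsilon}\bar x_{i,\epsilon}\Big\},\\
g^4&=\max\Big\{0,\ \max_A\Big[\frac{\langle\chi_A,y\rangle}{8n}+\frac\lambda{\sqrt m}\sum_i\omega_{A,i}(\bar x_{i,1}-\bar x_{i,-1})-\lambda\langle u_A,w\rangle\Big]\Big\},\\
g^5&=\max\Big\{0,\ \max_{A\not\ni z}\langle u_A,w\rangle-\tfrac34\lambda\tau_0\Big\}.
\end{aligned}
$$

Subgradients use one maximizing piece of each maximum, with $\operatorname{sign}(0)=1$. The function $g^0$ is convex and 6-Lipschitz. We train on $g=c_0g^0$ plus a constant.

Each of the five terms has nonnegative population mean. All five vanish at the point with $y=w=0$ and every entry of $x,x'$ equal to $1/(4\sqrt m)$. This point has norm $1/2$ and is therefore a population minimizer of the required size.

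The terms act as follows.

1. $g^1$ records the sample in $y$.
2. $g^2$ makes each pair oscillate, so that it spends energy at a speed determined by the sample's color.
3. $g^3$ turns the differences in energy into differences in position.
4. $g^4$ combines the color with $y$ and moves $w$ in a direction specific to the sample.
5. $g^5$ penalizes this direction on unseen examples only.

## 5 CONCLUSION

For convex Lipschitz losses and decreasing element-wise rates, the total logarithmic decay $V$ replaces the dimension in the generalization bound, up to logarithms. This gives SEHB a guarantee in high dimension. Its adaptivity still has a cost: with $V=1$ and many passes, the worst-case excess risk is $\tilde\Theta(n^{-2/5})$, compared with $\tilde O(n^{-1/2})$ for SHB.

Several questions remain. We have not determined the excess risk for $V>1$, or whether the factors of $\log d$ are needed. For SEHB we assume that $\sqrt{f+c}$ is convex, which is stronger than convexity of $f$. Rates that can increase, such as those of Adam, are not covered. Finally, these are worst-case convex results, and they do not decide which method does better on a given neural network.

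## REFERENCES

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *COLT*, 2021.

Anonymous. A new variant of stochastic heavy ball optimization method for deep learning. Double-blind submission, n.d.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*, 2020.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

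V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. In *NeurIPS*, 2019.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

Y. Lei, Z. Wang, and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.

H. Liu and X. Tian. An adaptive gradient method with energy and momentum. arXiv:2203.12191, 2022.

H. Nguyen, H. Pham, S. Reddi, and B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv:2211.03970, 2022.

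M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

A. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. In *NeurIPS*, 2017.

# APPENDIX

## A PROOF OF THEOREM 1

The proof draws on several known ideas:

- description length (Dwork et al., 2015) and stable families of hypotheses (Foster et al., 2019);
- information bounds on a doubled sample (Steinke & Zakynthinou, 2020) and their chaining (Asadi et al., 2018);
- the nested blocks of Bousquet et al. (2020);
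- perceptron-style updates made only after a mistake, as in Hardt & Rothblum (2010).

Rescale so that $L=1$. We may assume $V>0$, since the case $V=0$ follows by taking a limit. Put

$$\beta=\tau/n,\qquad W=\min\{V,\sqrt V\},\qquad \mathcal F_t=\sigma(S,i_1,\dots,i_{t-1}).$$

Call a process *admissible with length $\ell$* if $x_1=0$, $\|x_t\|\le\tau$, and

$$x_{t+1}=x_t-a_tp_tG_t+b_t, \tag{8}$$

where $p_{t+1},G_t,b_t$ are $\mathcal F_{t+1}$-measurable and the following conditions hold.

1. We have $1=p_1\ge p_2\ge\dots\ge p_{T+1}\ge1/(3T)$, and (1) holds.
2. We have $\|G_t\|\le1$, and $\bar G_t=\mathbb E[G_t\mid\mathcal F_t]$ is a subgradient of $\hat F$ at a point within $a_t/(1-\gamma)$ of $x_t$.
3. We have $\sum_t\|b_t/\sqrt{p_t}\|_1\le2\nu W$.
4. Both $\|x_{T+1}\|$ and $\sum_ta_t\|\sqrt{p_t}\,\bar G_t\|$ have second moment at most $\ell^2$.

**PROPOSITION 1.** Let $\varepsilon=\nu+\beta+(V\ell\beta^2)^{1/3}$. Every admissible process with length $\ell$ satisfies

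$$|\mathbb E\operatorname{gap}(x_{T+1})|\lesssim\Lambda^2\big(\varepsilon+\ell W/\sqrt n\big).$$

Theorem 1 follows from this proposition and the next lemma.

**LEMMA 1.** Under the assumptions of Theorem 1, $\theta_{T+1}$ is the endpoint of an admissible process with length $3\ell$.

*Proof.* Let $x_t=\theta_t-\gamma_ta_tp_tv_t$. Then $x_{T+1}=\theta_{T+1}$ and $x_{t+1}=\theta_t-a_tp_{t+1}v_{t+1}$. Hence (8) holds with

$$b_t=a_t(p_t-p_{t+1})v_{t+1}.$$

Unrolling the momentum shows that $|x_t|$ and $|\theta_t|$ are at most $\sum_sa_s|G_s|$ element-wise. In particular, both have norm at most $\tau$. Condition 2 follows from $\|v_t\|\le1/(1-\gamma)$.

Let $\Delta_t=1-p_{t+1}/p_t$. Its entries lie in $[0,1]$, and their sum over all times and coordinates is at most $V$. Thus $\sum_t\|\Delta_t\|^2\le W^2$. By Cauchy–Schwarz,

$$\sum_t\|b_t/\sqrt{p_t}\|_1\le\sum_ta_t\|\Delta_t\|\,\|v_{t+1}\|\le\nu W.$$

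Coordinate $j$ of any partial sum of the $b_t$ has absolute value at most $\max_ta_t|v_{t+1,j}|$. Every such partial sum therefore has norm at most $\nu$. The martingale $\sum_ta_tp_t(G_t-\bar G_t)$ has $L^2$ norm at most $\nu$. It follows that $x_{T+1}$ has $L^2$ norm at most $\ell+2\nu\le3\ell$.

Finally, replace $p_t$ by $p_t'=\max\{p_t,1/(3T)\}$ and add $a_t(p_t'-p_t)G_t$ to $b_t$. This leaves $x_t$ unchanged and affects at most $\lfloor V\rfloor\le W^2$ coordinates. Since $\tau\le\nu\sqrt T$, the sum in condition 3 increases by at most $\nu W$, and the sum in condition 4 by at most $\nu$. □

We turn to Proposition 1. The expected gap is at most $2\ell$ in absolute value, and $\tau$ is always an admissible length. We may therefore assume

$$V\le n,\qquad \varepsilon\le\ell\le\tau.$$

Fix parameters $\kappa\in(0,1]$ and $\rho>0$. A *program* is a finite list of instructions, each labeled by a time $t\le T$ and a coordinate $j$. To execute it on a convex function $\Phi$, start from $\phi=0$ and $q=1$. In round $t$, take an implicit Euler step on $\Phi$ of size $a_t$ with rates $q$. Then apply the instructions labeled $t$, in order. There are two types:

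- A *shift* replaces $\phi_j$ by $\phi_j\pm\rho\sqrt{q_j}$.
- A *shrink* specifies a multiple $\xi$ of $\tau/(nT)$ in $[-\tau,\tau]$. It replaces $\phi_j$ by $\xi+e^{-\kappa/2}(\phi_j-\xi)$, and $q_j$ by $e^{-\kappa}q_j$.

There are at most $Td(2nT+3)$ possible instructions. The rates $q\le1$ depend only on the program. Each instruction preserves the distance between two executions of the same program, measured in the current norm $\|\cdot\|_q$. The contraction in a shrink is what prevents a loss exponential in $V$.

**LEMMA 2.** Suppose $\kappa\ell\ge\nu$. Put $M_\kappa=\min\{V/\kappa,V^2/\kappa^2\}$ and $\rho=\kappa\ell/\sqrt{M_\kappa}$. There is an $\mathcal F_{T+1}$-measurable program of expected length at most $23M_\kappa$ whose output $\phi$ on $\hat F$ satisfies

$$\mathbb E\|x_{T+1}-\phi\|^2\le22\kappa^2\ell^2.$$

*Proof.* We write the program while running the process. Let $\delta=(x-\phi)/\sqrt q$. Round $t$ has three stages.

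(a) Move $x$ by $-a_tp_tG_t$, and let $\phi$ take its implicit step.

(b) Add $b_t$ to $x$.

(c) While some $j$ has $p_{t+1,j}\le e^{-\kappa}q_j$, shrink coordinate $j$, using the grid point $\xi$ nearest to $x_j$.

After (a), after (b), and after each shrink, shift every coordinate of $\phi$ toward $x$ until $|\delta_j|<\rho$. Round $t$ then starts with

$$\|\delta\|_\infty<\rho,\qquad e^{-\kappa}q<p_t\le q.$$

The total number of shrinks is at most $\lfloor V/\kappa\rfloor\le M_\kappa$.

Consider the potential $\Psi=\|\delta\|^2+\rho^2\cdot(\text{number of shifts so far})$. If $\delta_j=u$ before shifting, this coordinate and its new shifts together contribute

$$\varphi(u)=N\rho^2+(|u|-N\rho)^2,\qquad N=\lfloor|u|/\rho\rfloor.$$

The function $\varphi$ is $2\rho$-Lipschitz, and $\varphi(u)\le u^2$ with equality for $|u|<\rho$. So shifts never increase $\Psi$. Moreover, starting from $\|\delta\|_\infty<\rho$, changing $\delta$ by a vector $\delta'$ and then shifting increases $\Psi$ by at most $2\rho\|\delta'\|_1$.

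In stage (a), write the implicit step as $\phi'=\phi-a_tqs$. The conditional expected increase of $\|\delta\|^2$ is at most

$$-2a_t\langle x-\phi,\bar G_t-s\rangle+4a_t^2+2a_t\big\langle x-\phi,(1-p_t/q)\bar G_t\big\rangle. \tag{9}$$

The vectors $\bar G_t$ and $s$ are subgradients of $\hat F$ at points within $a_t/(1-\gamma)$ of $x$ and $\phi$ respectively. By monotonicity of the subdifferential, the first two terms sum to at most $12a_t^2/(1-\gamma)$.

For the third term, $0\le1-p_{t,j}/q_j\le\min\{\kappa,\log(1/p_{t,j})\}$. Hence

$$\|1-p_t/q\|^2\le V\min\{\kappa,V\}=\kappa^2M_\kappa.$$

Also $|x_j-\phi_j|\le\rho\sqrt{q_j}\le2\rho\sqrt{p_{t,j}}$. The third term is therefore at most $4\rho\kappa\sqrt{M_\kappa}\,a_t\|\sqrt{p_t}\bar G_t\|$. Over all rounds, stage (a) contributes at most $12\nu^2+4\kappa^2\ell^2$ in expectation.

Stage (b) contributes at most $4\rho\nu W$, by condition 3.

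In stage (c), a shrink with $\xi=x_j$ would leave $\delta_j$ unchanged. The rounding of $\xi$ changes it by at most $\frac\kappa2\cdot\frac\tau{nT}\sqrt{3T}$. Summed over all shrinks, this is at most $V\tau/(n\sqrt T)\le\nu W$. So stage (c) contributes at most $2\rho\nu W$.

Since $W\le\sqrt{M_\kappa}$, we have $\rho W\le\kappa\ell$. Thus the final potential satisfies $\mathbb E\Psi\le22\kappa^2\ell^2$. This bounds the error, because $q\le1$. It also bounds the expected number of shifts by $22M_\kappa$. □

Next, draw $2n$ independent examples $z_i^\pm$ and uniform signs $\sigma_i$, and set $z_i=z_i^{\sigma_i}$. For $u\in[-1,1]^n$, define the convex function

$$F_u=\frac1n\sum_i\Big[\frac{1+u_i}2\,g(\cdot\,;z_i^+)+\frac{1-u_i}2\,g(\cdot\,;z_i^-)\Big].$$

Then $\hat F=F_\sigma$. Write $\phi_J(u)$ for the output of the program $J$ on $F_u$. For a block $B\subseteq\{1,\dots,n\}$, let $\mathcal G_B$ be generated by all $2n$ examples and the signs outside $B$. We write $\mathsf H$ for Shannon entropy.

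**LEMMA 3.**

(i) A random finite list over $K$ symbols with expected length $N$ has entropy at most $N\log(nK)+2/n$.

(ii) If $X\in\mathbb R^B$ is determined by $\mathcal G_B$ and a discrete random variable $J$, then

$$\mathbb E\big[\langle\sigma_B,X\rangle-\tfrac12\|X\|^2\big]\le\mathsf H(J),\qquad |\mathbb E\langle\sigma_B,X\rangle|\le\sqrt{2\,\mathsf H(J)\,\mathbb E\|X\|^2}.$$

*Proof.* For (i), apply Gibbs' inequality with the distribution that gives each list of length $l$ the mass $(1-1/n)(nK)^{-l}$.

For (ii), let $\pi$ be the law of $J$, and write $X=X_J$ with each $X_j$ being $\mathcal G_B$-measurable. Since $\cosh u\le e^{u^2/2}$,

$$\mathbb E\big[\pi(J)e^{\langle\sigma_B,X\rangle-\|X\|^2/2}\big]\le\sum_j\pi(j)\,\mathbb Ee^{\langle\sigma_B,X_j\rangle-\|X_j\|^2/2}\le1.$$

Jensen's inequality gives the first claim. Applying it to real multiples of $X$ and optimizing gives the second. □

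The next lemma is the main step. Its error bound does not depend on $H$.

**LEMMA 4.** Let $J$ be a random program with $\mathsf H(J)\le H$, where $H\ge1/n$. Put $\lambda=2\sqrt{\log(2n^2)}$. For every block $B$ there are a discrete variable $J_B$ and a point $\phi_B$, determined by $\mathcal G_B$ and $J_B$, such that

$$\mathsf H(J_B)\le6H,\qquad \|\phi_B-\phi_J(\sigma)\|\le\lambda\beta\sqrt{|B|}\quad\text{almost surely}.$$

*Proof.* Let $u$ agree with $\sigma$ outside $B$, and execute $J$ on $F_u$. By the sum rule, the subgradient used in round $t$ has the form

$$s_t=\frac1n\sum_i\Big[\frac{1+u_i}2s_{t,i}^++\frac{1-u_i}2s_{t,i}^-\Big],$$

where $s_{t,i}^\pm$ are subgradients of the individual losses. Put

$$\zeta_{t,i}=\frac{s_{t,i}^+-s_{t,i}^-}2,\qquad E_t=\frac1n\sum_{i\in B}(\sigma_i-u_i)\zeta_{t,i}.$$

Then $s_t+E_t$ is a subgradient of $F_\sigma$ at the same point. So the step on $F_u$ from $\phi$ equals the step on $F_\sigma$ from $\phi+a_tqE_t$. Implicit steps are nonexpansive, instructions preserve distances, and $q\le1$. Therefore

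$$\|\phi_J(u)-\phi_J(\sigma)\|\le\sum_ta_t\|E_t\|\le\beta\sqrt{(\sigma_B-u_B)^\top K(\sigma_B-u_B)}, \tag{10}$$

where $K_{ii'}=\tau^{-1}\sum_ta_t\langle\zeta_{t,i},\zeta_{t,i'}\rangle$. The matrix $K$ is positive semidefinite with trace at most $|B|$. It is determined by $J$, $u$ and the $2n$ examples.

Start with $u_B=0$ and repeat the following step. Compute an orthonormal eigenbasis of the current $K$. If some basis vector, taken with a sign and denoted by $o$, has $\langle\sigma_B-u_B,o\rangle>\lambda$, record its index and sign. Then replace $u_B$ by the projection of $u_B+\lambda o$ onto $[-1,1]^B$. If there is no such vector, stop.

Each update lowers $\|\sigma_B-u_B\|^2$ by at least $\lambda^2$. The procedure therefore stops after a bounded number $N$ of updates. At that point (10) is at most $\beta\lambda\sqrt{|B|}$.

Let $\phi_B=\phi_J(u)$, and let $J_B$ consist of $J$ and the recorded list. The procedure can be replayed from $\mathcal G_B$ and $J_B$, so these determine $u$ and $\phi_B$. By Lemma 3(i),

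$$\mathsf H(J_B)\le3H+\frac{\lambda^2}4\,\mathbb EN.$$

By Lemma 3(ii),

$$\frac{\lambda^2}2\,\mathbb EN\le\frac12\mathbb E\big[\|\sigma_B\|^2-\|\sigma_B-u_B\|^2\big]=\mathbb E\big[\langle\sigma_B,u_B\rangle-\tfrac12\|u_B\|^2\big]\le\mathsf H(J_B).$$

Together these give $\mathsf H(J_B)\le6H$. □

*Proof of Proposition 1.* Let $h_i=g(\cdot\,;z_i^-)-g(\cdot\,;z_i^+)$, which is 2-Lipschitz. For a random point $X$, define

$$\Gamma(X)=\frac1n\,\mathbb E\sum_i\sigma_ih_i(X).$$

Then $\Gamma(0)=0$. Since the unused examples are independent of the run, $\Gamma(x_{T+1})=\mathbb E\operatorname{gap}(x_{T+1})$.

Choose $m\ge0$ with $\varepsilon\le2^{-m}\ell<2\varepsilon$. Since $\ell/\varepsilon\le n$, we have $m\le\log_2n$. For $0\le k\le m$, let $J_k$ be the program of Lemma 2 with $\kappa_k=2^{-k}$. By Lemma 3(i), its entropy is at most

$$H_k=C\Lambda M_{\kappa_k}+2/n.$$

The numbers $H_k$ increase with $k$. We also have

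$$\kappa_k\sqrt{M_{\kappa_k}}\le W,\qquad \beta\sqrt{M_{\kappa_m}}\le\beta\sqrt{V\ell/\varepsilon}\le\varepsilon.$$

Let $\psi_k$ be the point given by Lemma 4 for $J_k$ and the full block $\{1,\dots,n\}$. Put $\psi_{-1}=0$ and $\phi^*=\phi_{J_m}(\sigma)$. We pass from $x_{T+1}$ to $0$ in three steps.

*From $x_{T+1}$ to $\phi^*$.* Lemma 2 gives $|\Gamma(x_{T+1})-\Gamma(\phi^*)|\lesssim\varepsilon$.

*From $\phi^*$ to $\psi_m$.* Split the full block repeatedly into nearly equal halves, down to singletons. Apply Lemma 4 to $J_m$ and every block of this tree. The point at the root is $\psi_m$.

Let $B$ have parent $B'$, so that $|B'|\le3|B|$. Since $\mathcal G_{B'}\subseteq\mathcal G_B$, the vector

$$X=\big(h_i(\phi_B)-h_i(\phi_{B'})\big)_{i\in B}$$

is determined by $\mathcal G_B$ and $(J_B,J_{B'})$. Its norm is at most $C\lambda\beta|B|$. Lemma 3(ii) gives

$$|\mathbb E\langle\sigma_B,X\rangle|\lesssim\lambda\beta|B|\sqrt{H_m}.$$

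At a leaf, $|h_i(\phi^*)-h_i(\phi_{\{i\}})|\le2\lambda\beta$. We telescope along the path from each leaf to the root. The block sizes sum to $O(n\log n)$, so

$$|\Gamma(\phi^*)-\Gamma(\psi_m)|\lesssim\lambda\beta\big(1+\sqrt{H_m}\log n\big)\lesssim\Lambda^2\varepsilon. \tag{11}$$

*From $\psi_m$ to $0$.* By Lemmas 2 and 4, and by condition 4 when $k=0$, the $L^2$ norm of $\psi_k-\psi_{k-1}$ is at most $C(\kappa_k\ell+\lambda\beta\sqrt n)$. Both points are determined by the $2n$ examples and a variable of entropy at most $12H_k$. Lemma 3(ii) gives

$$|\Gamma(\psi_k)-\Gamma(\psi_{k-1})|\lesssim\sqrt{H_k/n}\,\big(\kappa_k\ell+\lambda\beta\sqrt n\big)\lesssim\sqrt\Lambda\,\frac{\ell W}{\sqrt n}+\frac\ell n+\Lambda\varepsilon.$$

We have $\ell/n\le\beta\le\varepsilon$. Summing over $0\le k\le m$ completes the proof. □

## B PROOF OF THEOREM 2

Again let $L=1$. We compare Algorithm 1 with the implicit sequence that uses the same rates:

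$$y_1=0,\qquad y_{t+1}=y_t-a_tp_ts_t,\qquad s_t\in\partial\hat F(y_{t+1}).$$

Since $V\le1$, the product $\pi_t=\prod_jp_{t,j}$ lies in $[1/e,1]$. Define $|u|_t^2=\pi_t\|u\|_{p_t}^2$. The coordinate weights $\pi_t/p_{t,j}$ lie in $[1/e,1]$ and do not increase with $t$.

*The two sequences stay close.* Take $x_t$, $b_t$ and $\Delta_t$ from the proof of Lemma 1, and let $U_t^2=\mathbb E|x_t-y_t|_t^2$. The estimate (9) with $q=p_t$, followed by the triangle inequality in $L^2$, gives

$$U_{t+1}\le\Big(U_t^2+\frac{12a_t^2}{1-\gamma}\Big)^{1/2}+\frac{a_t}{1-\gamma}\big(\mathbb E\|\Delta_t\|^2\big)^{1/2}.$$

Since $\sum_t\|\Delta_t\|^2\le1$, induction and Cauchy–Schwarz give $U_{T+1}\le(\sqrt{12}+1)\nu$. Hence

$$\mathbb E\|\theta_{T+1}-y_{T+1}\|\lesssim\nu. \tag{12}$$

*The implicit sequence has a short path.* Let $\theta^*$ minimize $F$, with $\|\theta^*\|\le D$. The subdifferential of $F$ is the expectation of the individual subdifferentials. We can therefore choose subgradients of $g(\cdot\,;z)$ at $\theta^*$ with mean zero. Their sample average $\zeta\in\partial\hat F(\theta^*)$ satisfies $\mathbb E\|\zeta\|^2\le1/n$. Put

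$$Q(y)=\hat F(y)-\hat F(\theta^*)-\langle\zeta,y-\theta^*\rangle\ge0,\qquad R=D+\tau\|\zeta\|.$$

Since $\tau\le D\sqrt n$, we have $\mathbb ER^2\le4D^2$. Expanding the square and using convexity,

$$|y_{t+1}-\theta^*|_{t+1}^2+2a_t\pi_tQ(y_{t+1})+a_t^2\pi_t\|\sqrt{p_t}s_t\|^2\le|y_t-\theta^*|_t^2+2a_t\|\zeta\|\,\|y_{t+1}-\theta^*\|.$$

Summing up to the time at which $\|y_t-\theta^*\|$ is largest shows that $\max_t\|y_t-\theta^*\|\lesssim R$. Summing over all $t$ then gives

$$\sum_ta_tQ(y_{t+1})+\sum_ta_t^2\|\sqrt{p_t}s_t\|^2\lesssim R^2. \tag{13}$$

Convexity also gives

$$Q(y_{t+1})-Q(y_t)\le-a_t\langle s_t-\zeta,p_ts_t\rangle\le-\frac{a_t}2\|\sqrt{p_t}s_t\|^2+\frac{a_t}2\|\zeta\|^2.$$

Let $A_t=\sum_{s\le t}a_s$. Multiply the last inequality by $A_{t-1}$, sum over $t$, and use (13). This yields

$$\tau Q(y_{T+1})+\sum_ta_tA_t\|\sqrt{p_t}s_t\|^2\lesssim R^2. \tag{14}$$

The steps with $A_t\le D$ contribute at most $D$ to $\sum_ta_t\|\sqrt{p_t}s_t\|$. Over the remaining steps, $\sum_ta_t/A_t\lesssim\log n$. By Cauchy–Schwarz and (14),

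$$\sum_ta_t\|\sqrt{p_t}s_t\|\lesssim R\sqrt{\log n}.$$

*Conclusion.* The vector $s_t$ is $\mathcal F_t$-measurable. So $(y_t)$ is admissible with $G_t=s_t$, $b_t=0$ and length $CD\sqrt{\log n}$. Proposition 1 gives

$$\mathbb E\operatorname{gap}(y_{T+1})\lesssim\Lambda^3\big(\nu+\beta+(VD\beta^2)^{1/3}+D/\sqrt n\big).$$

By (14) and $\mathbb E\hat F(\theta^*)=F(\theta^*)$,

$$\mathbb E\hat F(y_{T+1})-F(\theta^*)\lesssim D^2/\tau+D/\sqrt n.$$

Finally, $\beta\le D/\sqrt n\le D^2/\tau$. Adding these two bounds and (12) proves (4). □

## C PROOF OF THEOREM 3

In this section constants may depend on $\gamma$, and we use the notation of Section 4. It suffices to give one problem for the term $1/\tau$ and one for the other two terms, and then to choose the worse of the two.

For the first term, take the one-dimensional loss $(c_0/\tau)\max\{0,1-\theta\}$. The iterates never exceed $c_0$, so the excess risk is at least $c_0(1-c_0)/\tau$. For the other terms, take the problem of Section 4.

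For SEHB we have $r_1=\alpha T/V\ge(1-\gamma)\tau$. On both problems, $g(0;z)$ does not depend on $z$, and $g$ never falls more than $3c_0\tau\le r_1/2$ below this value. Choose the additive constant so that $g(0;z)=r_1$. Then $g\ge r_1/2$, and we may take $c=r_1^2/4$ and $f=g^2-c$. This $f$ is convex and nonnegative.

It remains to analyze the run on the problem of Section 4. Let $A^*$ be the set of values that occur in $S$. Put $\bar t=(t-1)/T$ and $G_t^0=G_t/c_0$. We write $o(1)$ for quantities bounded by $Cn^CT^{-1/3}$, uniformly in $t$. Every margin used below is at least an inverse polynomial in $n$, so these errors are negligible once $C_\gamma$ is large.

For constant schedules, $\nu=o(1)$ and $\sum_t|a_t-\tau/T|=o(1)$. The proof of Lemma 1 therefore gives

$$\theta_t=-\frac{\tau_0}T\sum_{s<t}p_sG_s^0+o(1). \tag{15}$$

All rates are at least $1/e$, and

$$p_t=\psi\Big(\frac{c_0^2}T\sum_{s<t}(G_s^0)^2\Big)+o(1). \tag{16}$$

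Here $\psi(u)=e^{-Vu}$ for SEHB and $\psi(u)=(1+2Vu)^{-1/2}$ for AdaGrad. In both cases $V/6\le-\psi'\le V$ on $[0,1]$.

**Step 1: $y$ records the sample.** Since $\|\theta_t\|\le\tau$, the linear piece of $g^1$ is always active. Its negative derivative in $y_j$ has conditional mean $(n_j-\frac12)/n$, where $n_j$ counts the occurrences of $j$ in $S$. This mean has sign $\chi_{A^*,j}$ and magnitude at least $1/(2n)$. The terms $g^2$ and $g^4$ together contribute at most $1/(4n)$ to the derivative.

By the maximal Azuma inequality and a union bound, with probability at least $1/2$,

$$\Big|\sum_{s<t}p_{s,j}\big(\mathbf 1\{z_{i_s}=j\}-n_j/n\big)\Big|\le T^{2/3}\quad\text{for all }j,t.$$

We work on this event from now on. By (15),

$$\chi_{A^*,j}\,y_j\ge\frac{\bar t\,\tau_0}{4en}-o(1). \tag{17}$$

**Step 2: the rates record the color.** Consider one pair $(x,x')$. Its two entries of $G_t^0$ are

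$$\frac{\pm\varrho_t\operatorname{sign}(x-x')-\mu_t}{\sqrt m},\qquad \varrho_t\in\{1,2\},\qquad |\mu_t|\le\mu+\lambda\le\tfrac14,$$

where $\mu_t$ is the common contribution of $g^3$ and $g^4$.

Choose a constant $N\ge1$ with $\gamma^N<1/4$. If the sign of $x-x'$ has been the same for $N$ steps, both momentum entries point so as to bring the pair together. Each step has size $O(\tau/T)$. Hence $x-x'=O(\tau/T)$ at all times.

By (17), outside an initial $o(1)$ fraction of the steps, $A^*$ is then the unique maximizer in $g^2$. The pair $(i,\omega_{A^*,i})$ has $\varrho_t=1$, so its squared derivatives are at most $(5/4)^2/m$. The pair $(i,-\omega_{A^*,i})$ has $\varrho_t=2$, so its squared derivatives are at least $(7/4)^2/m$. By (16), each rate of the first pair exceeds each rate of the second by at least

$$\frac{c_0^2V\bar t}{4m}-o(1). \tag{18}$$

**Step 3: the positions record the color.** Let $p,p'$ be the rates of a pair, $v,v'$ its momentum entries, and $h=2pp'/(p+p')$. One update satisfies the identity

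$$\Delta\bar x=-\alpha h\,(v+v')+\frac{p-p'}{p+p'}\,\Delta(x-x').$$

The coefficient of the last term has bounded total variation, and $x-x'=o(1)$. Summation by parts shows that this term contributes $o(1)$ in total.

In $v+v'$ the oscillating terms cancel. Since $h$ is non-increasing, the argument for (15) applies with $h$ in place of $p$ and gives

$$\bar x=\frac{2\tau_0}{T\sqrt m}\sum_{s<t}h_s\mu_s+o(1).$$

It follows that $m^{-1/2}\sum_{i,\epsilon}\bar x_{i,\epsilon}\le8\mu\tau_0+o(1)<1$. So the linear piece of $g^3$ is always active, and $|\mu_t-\mu|\le\lambda$.

The number $h$ lies between the two rates of its pair. By (18),

$$\omega_{A^*,i}(\bar x_{i,1}-\bar x_{i,-1})\ge\frac{2\tau_0}{\sqrt m}\Big(\frac{c_0^2V\mu\,\bar t^{\,2}}{8m}-2\lambda\Big)-o(1). \tag{19}$$

If $k\ge2$, $\bar t\ge1/20$ and $c_1$ is small enough, (7) shows that the right side is at least $8\lambda\tau_0/\sqrt m$.

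**Step 4: the decoder finds the sample.** Suppose, as an induction hypothesis, that $g^5$ has contributed no gradient before time $t$. Then $\|w\|\le\lambda\tau_0$.

Let $\bar t\ge1/20$, and compare the piece $A^*$ of $g^4$ with another piece $A$. The terms in $w$ differ by at most $2\lambda^2\tau_0$. By (17), the terms in $y$ favor $A^*$ by at least

$$\frac{|A\triangle A^*|\,\tau_0}{960\,n^2}.$$

There are two cases.

- If $A$ has the same color as $A^*$, the terms in $\bar x$ agree and $|A\triangle A^*|\ge k$. For small $c_1$, the advantage from $y$ is at least $4\lambda^2\tau_0$.
- If the colors differ, then $k\ge2$ and the labels differ in at least $m/4$ positions. By (19), the terms in $\bar x$ favor $A^*$ by at least $4\lambda^2\tau_0$.

In both cases $A^*$ wins. By (17) and (19), its value is at least $\tau_0/(960n)-5\lambda^2\tau_0-o(1)$. This is positive, because $k\le n$ and $c_1$ is small. So the gradient of $g^4$ in $w$ is $-\lambda u_{A^*}$.

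**Step 5: the method overfits.** Under the same induction hypothesis, (16) shows that the rates on $w$ are at least $1-\lambda^2-o(1)$. The first twentieth of the run contributes an error of at most $\lambda\tau_0/10+o(1)$. Thus (15) gives

$$\|w-\lambda\tau_0\bar t\,u_{A^*}\|\le\lambda\tau_0\big(\tfrac1{10}+\lambda^2\big)+o(1)\le\lambda\tau_0/8.$$

For $A\ne A^*$ this implies $\langle u_A,w\rangle\le\frac58\lambda\tau_0$. Every training example belongs to $A^*$, so $g^5$ again contributes no gradient. This completes the induction.

At the end of the run, $\langle u_{A^*},w\rangle\ge\frac78\lambda\tau_0$. A fresh example lies outside $A^*$ with probability at least $1/2$, and then $g^5\ge\lambda\tau_0/8$. The other four terms have nonnegative means. So on the event of Step 1, the excess risk is at least $c_0\lambda\tau_0/16$.

The excess risk is always nonnegative, and this event has probability at least $1/2$. Therefore

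$$\mathbb EF(\theta_{T+1})-\min F\ge\frac{c_0^2c_1}{32}\cdot\frac{\tau\sqrt k}n\gtrsim\frac\tau n+\Big(\frac{V\tau^2}{n^2\log n}\Big)^{1/3}.$$

This proves Theorem 3. □
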